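\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}[1]{\lVert #1\rVert_{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{The rate of convergence of micro-macro Markov chain Monte Carlo with inexact reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rate of convergence in total variation of the micro-macro Markov chain Monte Carlo method (mM-MCMC) of Vandecasteele and Samaey. Their rate theorem requires exact reconstruction and a compact set of reaction coordinate values. We remove both requirements. Suppose that the exact and approximate reconstruction distributions overlap uniformly and that the spectrum of the macroscopic sampler stays away from $-1$. Then mM-MCMC converges at the slower of two rates: that of a macroscopic chain, and that of the probability of $n$ consecutive rejections. The comparison is two-sided. It loses only constants for polynomial, stretched exponential and geometric rates, and at most a doubly logarithmic factor in time for arbitrary rates. When rejections dominate and decay polynomially, and the weights are uniformly integrable, we find the exact leading term of the distance from almost every initial state. We also give a necessary and sufficient condition for geometric ergodicity that needs neither overlap nor a spectral assumption. It implies that pseudo-marginal algorithms with bounded weights inherit geometric ergodicity, as Andrieu and Vihola conjectured.
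\end{abstract}

\section{Introduction}

Molecular systems often combine many stiff degrees of freedom with a few slow ones. A Markov chain that samples the Gibbs measure $\mu$ by local moves must resolve the stiff modes, and therefore explores the slow modes poorly. The mM-MCMC method of Vandecasteele and Samaey~\cite{VS1,VS2} avoids this by moving a low-dimensional reaction coordinate $z=\xi(x)$ first. If that move is accepted, a microscopic state is reconstructed, and a second accept/reject step corrects the errors in the free energy and in the reconstruction. The method is related to delayed acceptance~\cite{CF} and to coupled coarse graining for lattice systems~\cite{KKPV}.

Let $\K$ be the kernel of mM-MCMC, and let $\D$ be the kernel of the macroscopic sampler. Theorem~2 of~\cite{VS1} states that
\begin{equation}\label{eq:VS}
\TV{\K^n(x,\cdot)-\mu}\le\TV{\D^n(\xi(x),\cdot)-\mu_0}+\eta\kappa^n,\qquad\kappa<1,
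\end{equation}
where $\mu_0$ is the law of the reaction coordinate. It assumes that the set $H$ of reaction coordinate values is compact, and that both the free energy and the reconstruction distribution are exact. The second accept/reject step then never rejects. The authors ask whether a similar result holds when either assumption fails.

The closest general results concern pseudo-marginal algorithms~\cite{AR}, whose kernels have the same form as $\K$. Andrieu and Vihola~\cite{AV} showed that a right spectral gap is inherited when the weights are bounded, and conjectured the same for geometric ergodicity. They obtained polynomial rates for particular marginal chains. Andrieu, Lee, Power and Wang~\cite{ALPW,ALPW2} treated general marginal chains through weak Poincar\'e inequalities. In their bounds the two causes of slow convergence compound: a marginal rate $n^{-p}$ and a weight tail $T^{-q}$ give the exponent $pq/(1+p+q)$, by~\cite[Theorem~35 and Lemma~15]{ALPW}. For independent proposals, convergence is known to be governed by powers of the rejection probability; see~\cite{DJKW} and its references. Asymptotic variances are studied in~\cite{DL,Sh}. Kim and Rao~\cite{KR} give sufficient conditions for a Metropolis correction with weights bounded above to preserve the right spectral gap of a reversible proposal.

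In this manuscript we show that, under a uniform overlap condition, the two causes do not compound. Our main result, Theorem~\ref{thm:rate}, compares the distance of mM-MCMC to equilibrium, from above and from below, with the \emph{maximum} of two quantities. One is the corresponding distance for a macroscopic chain. The other is the stationary probability $h(n)$ of $n$ consecutive rejections. No compactness, drift condition or moment condition is needed. For $p\ne q$ and a tail bound that is uniform in $z$, the exponent above improves to $\min\{p,q\}$. (The result of~\cite{ALPW} needs the tail bound only on average over $z$.) Theorem~\ref{thm:leading} goes further when rejections dominate: the distance is then $(1+o(1))h(n)$ from almost every initial state. Theorem~\ref{thm:geom} characterises geometric ergodicity without the overlap condition.

Sections~\ref{sec:rc} and~\ref{sec:method} introduce the method and an estimate for its Dirichlet form. Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:ill} computes the leading term for a model with stiff bonds and shows that our dependence on the overlap is optimal. It also shows that~\eqref{eq:VS} itself can fail for reconstructions that are arbitrarily close to exact. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} proves the facts on reversible kernels that we use.

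\section{Reaction coordinates and reconstruction distributions}\label{sec:rc}

Let $\mu$ be a probability measure on a standard Borel space $X$. Let $\xi:X\to H$ be measurable, where $H$ is a Borel subset of a Euclidean space. We always write $z=\xi(x)$ and $z'=\xi(x')$. We decompose
\[
\mu(dx)=\mu_0(z)\,dz\;\nu(dx|z),
\]
where the exact reconstruction distribution $\nu(\cdot|z)$ is carried by $\xi^{-1}(z)$. The method uses approximations $\bar\mu_0$ and $\bar\nu$, and we put $\bar\mu(dx)=\bar\mu_0(z)\,dz\,\bar\nu(dx|z)$. Throughout, $\mu_0$ and $\bar\mu_0$ are strictly positive probability densities on $H$, and
\[
\nu(dx|z)=u(x)\,\bar\nu(dx|z)
\]
for a measurable \emph{weight} $u$. We set
\[
w_0=\frac{\mu_0}{\bar\mu_0},\qquad w(x)=w_0(z)u(x),\qquad r(z,z')=\frac{w_0(z')}{w_0(z)}.
\]
Thus $\mu=w\bar\mu$, and exact reconstruction in the sense of~\cite{VS1} means $w\equiv1$.

The common part of the two reconstruction distributions is $\lambda(dx|z)=\min\{1,u(x)\}\,\bar\nu(dx|z)$. We define the \emph{overlap} and the \emph{weight tail} by
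\[
\theta=\inf_z\lambda(X|z)=1-\sup_z\TV{\nu(\cdot|z)-\bar\nu(\cdot|z)},\qquad \tau(T)=\sup_z\nu(u>T\,|\,z).
\]
Here $\TV{\cdot}$ is the supremum over measurable sets. Since $\lambda=\min\{1,1/u\}\nu$, we have $\theta\ge(1-\tau(T))/T$ for $T\ge1$. In particular, $\theta>0$ whenever $\tau(T)\to0$.

\section{Micro-macro Markov chain Monte Carlo method}\label{sec:method}

\subsection{The transition kernel}

The macroscopic proposal has a density $q_0(z'|z)$, which we assume to be bounded by a constant $q_{\max}$. Proposals outside $H$ are rejected. The macroscopic sampler is the Metropolis--Hastings kernel $\D(z,\cdot)=S(z,\cdot)+C(z)\delta_z$, where
\[
S(z,dz')=\min\Big\{q_0(z'|z),\frac{\bar\mu_0(z')q_0(z|z')}{\bar\mu_0(z)}\Big\}dz',\qquad C(z)=1-S(z,H).
\]
After an accepted macroscopic move, mM-MCMC draws $x'\sim\bar\nu(\cdot|z')$ and accepts it with probability $\min\{1,w(x')/w(x)\}$. The chain starts in $\{u>0\}$ and stays there. Its kernel is $\K(x,\cdot)=Q(x,\cdot)+(1-a(x))\delta_x$, where
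\begin{equation}\label{eq:Q}
Q(x,dx')=S(z,dz')\,\bar\nu(dx'|z')\min\Big\{1,r(z,z')\frac{u(x')}{u(x)}\Big\},\qquad a(x)=Q(x,X).
\end{equation}
The measure $\mu(dx)Q(x,dx')=\bar\mu(dx)S(z,dz')\bar\nu(dx'|z')\min\{w(x),w(x')\}$ is symmetric, so $\K$ is $\mu$-reversible. Bounding both minima by their second argument gives
\begin{equation}\label{eq:dens}
Q(x,\cdot)\le\frac{q_{\max}}{\mu_0(z)u(x)}\,\mu .
\end{equation}

\subsection{Macroscopic kernels and distances to equilibrium}

We use two $\mu_0$-reversible kernels on $H$. The \emph{corrected sampler} $\D_0$ accounts for the error in the free energy only:
\[
\D_0(z,\cdot)=S_0(z,\cdot)+(1-a_0(z))\delta_z,\qquad S_0(z,dz')=S(z,dz')\min\{1,r(z,z')\},
\]
with $a_0(z)=S_0(z,H)$. It does not depend on $\bar\nu$, and it equals $\D$ when $\bar\mu_0=\mu_0$. The \emph{projected sampler} is
\[
\D_*(z,B)=\int\nu(dx|z)\,\K(x,\xi^{-1}(B)).
\]
Its accepted part is
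\begin{equation}\label{eq:Sstar}
S_*(z,dz')=S(z,dz')\iint\min\{u(x),r(z,z')u(x')\}\,\bar\nu(dx|z)\,\bar\nu(dx'|z')\le S_0(z,dz'),
\end{equation}
where the inequality holds because $u$ has mean one under $\bar\nu$.

We say that a kernel $P$ on a standard Borel space is of \emph{Metropolis type} if it is reversible for an atomless probability measure $\pi$ and
\[
P(x,\cdot)=Q_P(x,\cdot)+(1-a_P(x))\delta_x,\qquad 0\le Q_P(x,\cdot)\le m_P(x)\,\pi,
\]
with $m_P$ finite. The kernels $\K$, $\D$, $\D_0$ and $\D_*$ are all of this type. For such $P$ we define
\[
d_P(n)=\sup_{\rho\le2\pi}\TV{\rho P^n-\pi},\qquad v_P(n)=\sup_{0\le f\le1}\Var_\pi(P^nf),\qquad h_P(n)=\int(1-a_P)^n\,d\pi,
\]
where $\rho$ ranges over probability measures. All three are non-increasing in $n$. We abbreviate $d_0=d_{\D_0}$ and $h=h_\K$.

Norms and inner products are those of $L^2(\pi)$. The Dirichlet form is $\E_P(f)=\ip{f}{(I-P)f}$, and we abbreviate $\E=\E_\K$ and $\E_0=\E_{\D_0}$. The absolute spectral gap $\Gap(P)$ is one minus the norm of $P$ on functions of mean zero. We call $P$ \emph{geometrically ergodic} if, for some $\kappa<1$ and some finite function $\eta$, we have $\TV{P^n(x,\cdot)-\pi}\le\eta(x)\kappa^n$ for all $n$ and $\pi$-almost every $x$.

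\subsection{The Dirichlet form}

Suppose that $\theta>0$. To a bounded function $f$ on $X$ we associate the macroscopic function
\begin{equation}\label{eq:g}
g(z)=\frac1{\lambda(X|z)}\int f(x)\,\lambda(dx|z).
\end{equation}
Averaging over $\lambda$ rather than $\nu$ discounts the states with large weight, in which the chain gets stuck.

\begin{lemma}\label{lem:dir}
Let $\theta>0$, let $f$ be bounded, and let $g$ be given by~\eqref{eq:g}. Then, for every $T\ge1$,
\begin{gather}
\E_0(g)\le\theta^{-2}\E(f),\qquad\int a\,(f-g\circ\xi)^2\,d\mu\le8\theta^{-2}\E(f),\label{eq:split}\\
\iint\mu(dx)Q(x,dx')\,\one_{\{u(x)>T\}}\big(f(x')-g(z)\big)^2\le2\theta^{-1}\tau(T)\,\E(f).\label{eq:tail}
\end{gather}
Moreover, $a(x)\ge\theta a_0(z)/\max\{1,u(x)\}$, and $\E(\varphi\circ\xi)\le\E_0(\varphi)$ for every bounded $\varphi$ on $H$.
\end{lemma}

The proof uses the inequality $\min\{1,st\}\ge\min\{1,s\}\min\{1,t\}$, as does~\cite[Proposition~10]{AV}. A splitting of the Dirichlet form into a macroscopic part and a holding part appears in~\cite[Proposition~8]{AV}, for an auxiliary kernel that reconstructs exactly. Lemma~\ref{lem:dir} provides such a splitting for $\K$ itself, with unbounded weights.

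\begin{proof}
Put $\tilde S(x,dz')=S(z,dz')\min\{1,r(z,z')/u(x)\}$. The inequality just quoted and the concavity of $\min\{1,\cdot\}$ give
\begin{gather}
Q(x,dx')\ge\tilde S(x,dz')\,\lambda(dx'|z'),\qquad a(x)\le\tilde S(x,H),\label{eq:a1}\\
\lambda(dx|z)\,S_0(z,dz')\le\nu(dx|z)\,\tilde S(x,dz'),\qquad\int\nu(dx|z)\,\tilde S(x,dz')\le S_0(z,dz').\label{eq:a2}
\end{gather}
The lower bound on $a$ follows from~\eqref{eq:a1} and $\tilde S(x,\cdot)\ge S_0(z,\cdot)/\max\{1,u(x)\}$. The last claim of the lemma follows from~\eqref{eq:Sstar}.

Recall that $2\E(f)=\iint\mu(dx)Q(x,dx')(f(x)-f(x'))^2$. By~\eqref{eq:a1} and Jensen's inequality in $x'$,
\begin{equation}\label{eq:half}
2\E(f)\ge\theta\iint\mu(dx)\tilde S(x,dz')\big(f(x)-g(z')\big)^2.
\end{equation}
By~\eqref{eq:a2} and Jensen's inequality in $x$, the right-hand side is at least $2\theta^2\E_0(g)$. This proves the first bound in~\eqref{eq:split}. For the second, use $a(x)\le\tilde S(x,H)$ and
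\[
(f(x)-g(z))^2\le2(f(x)-g(z'))^2+2(g(z')-g(z))^2 .
\]
By~\eqref{eq:half} and~\eqref{eq:a2}, the integral is at most $4\E(f)/\theta+4\E_0(g)\le8\E(f)/\theta^2$.

Finally, if $u(x')>T\ge1$, then $\min\{1,su(x')\}\le u(x')\min\{1,s\}$. So the image of $Q(x,dx')\one_{\{u(x')>T\}}$ under $\xi$ is at most $\tau(T)\tilde S(x,dz')$. Exchange $x$ and $x'$ in~\eqref{eq:tail} by reversibility, and apply~\eqref{eq:half}.
\end{proof}

The next lemma excludes nearly periodic behaviour. It adapts the level-set argument that Rudolf and Ullrich~\cite{RU} used for positivity.

\begin{lemma}\label{lem:left}
Let $0<\ell\le1$. If the spectrum of $\D$ on $L^2(\bar\mu_0)$ lies in $[-1+\ell,1]$, then so do the spectra of $\K$ and $\D_0$.
\end{lemma}

\begin{proof}
For bounded $\varphi$ on $X$, put $\bar\varphi(z)=\int\varphi\,d\bar\nu(\cdot|z)$. Jensen's inequality gives
\[
\ip{\bar\varphi}{S\bar\varphi}_{\bar\mu_0}+\int C(z)\varphi^2\,d\bar\mu\ge\ip{\bar\varphi}{\D\bar\varphi}_{\bar\mu_0}\ge-(1-\ell)\int\varphi^2\,d\bar\mu .
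\]
Take $\varphi=f\one_{\{w>t\}}$ with $f$ bounded, and integrate over $t>0$. The result is
\[
\ip{f}{Qf}_\mu+\int C(z)f^2\,d\mu\ge-(1-\ell)\norm{f}_\mu^2 .
\]
Since $1-a(x)\ge C(z)$, this proves the claim for $\K$. For $\D_0$, apply it with $\bar\nu=\nu$ to functions of $z$.
\end{proof}

\section{Convergence and rate of convergence of mM-MCMC}\label{sec:conv}

We first characterise geometric ergodicity (Section~\ref{sec:geom}). We then prove the main comparison (Section~\ref{sec:rate}) and identify the leading term when rejections dominate (Section~\ref{sec:lead}). Section~\ref{sec:exact} returns to exact reconstruction.

\subsection{Geometric ergodicity}\label{sec:geom}

\begin{theorem}\label{thm:geom}
Let $a_*=\essinf_\mu a$. Then
\[
\tfrac1{19}\,a_*\Gap(\D_*)\le\Gap(\K)\le\min\{a_*,\Gap(\D_*)\}.
\]
Hence $\K$ is geometrically ergodic if and only if $a_*>0$ and $\D_*$ is geometrically ergodic.
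\end{theorem}

The necessity of $a_*>0$ is classical~\cite{RT}. The lower bound resembles the decomposition bounds of~\cite{MR,Qin}, but those involve moves within each piece of the state space. Here the chain almost surely leaves its level set at every accepted move, and the bound covers both ends of the spectrum.

\begin{proof}
Let $\Pi$ be the conditional expectation given $\xi$ under $\mu$. Then $\D_*$ acts as $\Pi\K\Pi$ on functions of $z$. This and Lemma~\ref{lem:basic}(iii) give the upper bound.

For the lower bound, assume $a_*\Gap(\D_*)>0$. Fix $s\in\{-1,1\}$ and put
\[
\E^s(f)=\ip{f}{(I-s\K)f}=\frac12\iint\mu(dx)\K(x,dx')\big(f(x)-sf(x')\big)^2\le2\norm f^2 .
\]
Let $x$ and $y$ lie in the same level set, with $u(x)\le u(y)$. By~\eqref{eq:Q}, $Q(x,\cdot)\ge Q(y,\cdot)$. Therefore
\[
a(y)\big(f(x)-f(y)\big)^2\le2\int Q(x,dx')\big(f(x)-sf(x')\big)^2+2\int Q(y,dx')\big(f(y)-sf(x')\big)^2 .
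\]
Replace $a(y)$ by $a_*$. The resulting inequality is symmetric in $x$ and $y$, and it holds almost everywhere for $\mu_0(z)dz\,\nu(dx|z)\nu(dy|z)$. Integrating gives $\norm{f-\Pi f}^2\le4\E^s(f)/a_*$. The triangle inequality for the seminorm $\sqrt{\E^s}$ now gives
\[
\E^s(\Pi f)\le\big(1+\sqrt{8/a_*}\,\big)^2\E^s(f)\le15\,\E^s(f)/a_* .
\]
If $\mu(f)=0$, then $\Gap(\D_*)\norm{\Pi f}^2\le\E^s(\Pi f)$. Adding the bounds for $\Pi f$ and $f-\Pi f$, we obtain $a_*\Gap(\D_*)\norm f^2\le19\,\E^s(f)$ for both signs. This is the lower bound. The equivalence follows from Lemma~\ref{lem:basic}(iii).
\end{proof}

A pseudo-marginal kernel also has the form~\eqref{eq:Q}. There $x=(z,u)$, $S$ is the proposal, $r$ is the Hastings ratio, $\bar\nu$ is the law of the weight, and $\D_0$ is the marginal algorithm. The lower bound above used only reversibility and the ordering of the measures $Q(x,\cdot)$ on a level set. It therefore applies to every pseudo-marginal kernel, and proves the conjecture on geometric ergodicity stated after Remark~17 in~\cite{AV}.

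\begin{corollary}\label{cor:AV}
Let $\D_0$ be a Metropolis--Hastings kernel on a standard Borel space, with $\Gap(\D_0)>0$ and a target $\mu_0$ that is not a point mass. Every pseudo-marginal version $\K$ whose weights are bounded by a constant $\bar u$ has $\Gap(\K)>0$.
\end{corollary}

\begin{proof}
For $u,u'\le\bar u$ we have $\min\{u,ru'\}\ge\min\{1,r\}uu'/\bar u$. Hence $a(x)\ge a_0(z)/\bar u$ and $S_0/\bar u\le S_*\le S_0$. Thus $\D_*\ge\D_0/\bar u$ as kernels, rejection terms included. The integral formula for the forms $\E^s$ gives $\Gap(\D_*)\ge\Gap(\D_0)/\bar u$.

Let $p<1$ be the maximum of $1/2$ and the largest atom of $\mu_0$. If $\{a_0<t\}$ has positive measure, it contains a set $B$ with $0<\mu_0(B)\le p$. Testing with $\one_B$ gives $\Gap(\D_0)\le t/(1-p)$. Hence $a_*\ge(1-p)\Gap(\D_0)/\bar u>0$.
\end{proof}

\subsection{Rate of convergence in case of inexact reconstruction}\label{sec:rate}

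We make two assumptions.
\begin{itemize}
\item[(A1)] The overlap satisfies $\theta>0$.
\item[(A2)] The spectrum of $\D$ lies in $[-1+\ell,1]$ for some $\ell\in(0,1]$.
\end{itemize}
Assumption (A2) holds if $\D$ is geometrically ergodic, or if $C(z)$ is bounded away from zero. It holds with $\ell=1$ for Gaussian random walk proposals, since $q_0(z'|z)\min\{\bar\mu_0(z),\bar\mu_0(z')\}$ is then a product of positive semidefinite kernels.

Let $G\ge1$. We call a positive non-increasing sequence $\gamma$ \emph{$G$-regular} if
\[
\psi(n):=\log\frac{\gamma(n)}{\gamma(2n)}\quad\text{satisfies}\quad\psi(n)\le G\,(1+\psi(2n))\quad\text{for all }n\ge1 .
\]
Constant multiples of $n^{-p}$, $\exp(-c\log^2n)$ and $\exp(-cn^\alpha)$ are $1$-regular. Every positive non-increasing sequence with $\gamma(n)\le c\gamma(2n)$ is $G$-regular for some $G$.

\begin{theorem}\label{thm:rate}
Assume (A1) and (A2), and put
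\[
\Delta(n)=\max\{d_0(n),\,h(n),\,2^{-n}\},\qquad N=2\Big\lceil\frac{128}{\ell\theta^2}\Big\rceil .
\]
The following statements hold for all $n\ge1$.
\begin{itemize}
\item[(i)] For every integer $k\ge1$, $\;d_\K(kNn)\le8\,\Delta(n)^{1-2^{-k}}$.
\item[(ii)] If $\Delta\le\gamma$ for a $G$-regular sequence $\gamma$, and $k=\lceil\log_2(1+G)\rceil$, then $d_\K(8kNn)\le22\,\gamma(n)$.
\item[(iii)] Conversely, $h(n)\le4d_\K(n)$. Moreover, (i) and (ii) hold with $d_0$ in place of $d_\K$ and $\max\{d_\K(n),2^{-n}\}$ in place of $\Delta(n)$.
\item[(iv)] For every $x$ with $a(x)>0$ and every $j\ge0$,
\[
\TV{\K^{j+n}(x,\cdot)-\mu}\le\frac{q_{\max}}{\mu_0(z)u(x)a(x)}\,d_\K(j)+(1-a(x))^n .
\]
\item[(v)] If $|\log w_0|\le b$, then (i)--(iii) also hold with $d_\D$ in place of $d_0$, provided that $128$ is multiplied by $e^{2b}$ and the prefactors $8$ and $22$ by $e^b$.
\end{itemize}
\end{theorem}

By (ii) and (iii), $d_\K$ decays like $n^{-p}$, like $\exp(-cn^\alpha)$ for some $c>0$, or geometrically, exactly when both $d_0$ and $h$ do. For an arbitrary rate, taking $k=\max\{1,\lceil\log_2\log(1/\Delta(n))\rceil\}$ in (i) gives $d_\K(kNn)\le22\Delta(n)$. Parts (iv) and (v) give the counterpart of~\eqref{eq:VS}: a bound from a given state in terms of the sampler $\D$ itself, whenever the error in the free energy is bounded.

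The passage between decay rates and functional inequalities follows the approach of~\cite{RW,ALPW}. Our regularity condition is modelled on that of Coulhon~\cite{Cou}, and a similar doubly logarithmic factor occurs in~\cite{Koz}. The improvement over the chaining of~\cite{ALPW} comes from~\eqref{eq:split}, which controls the two parts of $f$ separately.

\begin{proof}
We first show that every $0\le f\le1$, with $V=\Var_\mu f$, satisfies
\begin{equation}\label{eq:key}
\E(f)\ge\frac{\theta^2}{128\,n}\,V\log\frac{V}{4\Delta(n)} .
\end{equation}
We may assume $V>4\Delta(n)$. The function $g$ in~\eqref{eq:g} takes values in $[0,1]$, and
\[
\sqrt V\le\sqrt{\Var_{\mu_0}g}+\norm{f-g\circ\xi}.
\]
So at least one of $\Var_{\mu_0}g$ and $\norm{f-g\circ\xi}^2$ is at least $V/4$. The map $s\mapsto s\log(s/\Delta(n))$ is increasing for $s\ge\Delta(n)$. By Lemma~\ref{lem:basic}(iv), either $\E_0(g)$ or $\int a(f-g\circ\xi)^2d\mu$ is therefore at least
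\[
\frac V{16n}\log\frac V{4\Delta(n)} .
\]
Now~\eqref{eq:split} gives~\eqref{eq:key}.

Put $L=N/2$. By Lemma~\ref{lem:left}, inequality~\eqref{eq:key} and Lemma~\ref{lem:halve},
\begin{equation}\label{eq:halve}
\log_+\frac{v_\K(m+Ln)}{\epsilon}\le\frac12\log_+\frac{v_\K(m)}{\epsilon}\qquad\text{for all }m\ge0\text{ and }\epsilon\ge4\Delta(n).
\end{equation}

(i) Apply~\eqref{eq:halve} $k$ times, starting from $v_\K(0)\le1$. This gives $v_\K(kLn)\le(4\Delta(n))^{1-2^{-k}}$. Conclude with $d_\K(2m)\le2v_\K(m)$, from Lemma~\ref{lem:basic}(i).

(ii) Put $\epsilon_j=4\gamma(2^j)$ and $T_j=4kL(2^j-1)$. We prove by induction that $v_\K(T_j)\le e\epsilon_j$. This holds for $j=0$, since $\epsilon_0\ge2$. If it holds for $j$, then
\[
\log_+\frac{v_\K(T_j)}{\epsilon_{j+2}}\le1+\psi(2^j)+\psi(2^{j+1})\le(1+G)\big(1+\psi(2^{j+1})\big).
\]
Apply~\eqref{eq:halve} $k$ times with $n=2^{j+2}$ and $\epsilon=\epsilon_{j+2}$. This takes $T_{j+1}-T_j$ steps and divides the bound by $2^k\ge1+G$. Hence
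\[
v_\K(T_{j+1})\le\epsilon_{j+2}\exp\big(1+\psi(2^{j+1})\big)=e\epsilon_{j+1}.
\]
Given $n$, choose $j$ with $n\le2^j<2n$. Then $2T_j\le8kNn$, and so $d_\K(8kNn)\le2e\epsilon_j\le22\gamma(n)$.

(iii) The first claim is in Lemma~\ref{lem:basic}(i). For $0\le\varphi\le1$ on $H$, Lemma~\ref{lem:dir} gives $\E_0(\varphi)\ge\E(\varphi\circ\xi)$. Lemma~\ref{lem:basic}(iv), applied to $\K$, then yields~\eqref{eq:key} for $\D_0$, with $\max\{d_\K(n),2^{-n}\}$ in place of $\Delta(n)$. The proofs of (i) and (ii) used only~\eqref{eq:key} and the bound on the spectrum, so they apply to $\D_0$.

(iv) This is Lemma~\ref{lem:basic}(ii) together with~\eqref{eq:dens}.

(v) The forms $\E_0$ and $\E_\D$ agree within a factor $e^b$, and so do the variances under $\mu_0$ and $\bar\mu_0$. With $\D$ in place of $\D_0$, the arguments for~\eqref{eq:key} and for (iii) therefore give~\eqref{eq:key} with $128e^{2b}$ in place of $128$ and $4e^b$ in place of $4$. The rest is unchanged.
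\end{proof}

For polynomial rates, the comparison can be stated entirely in terms of fixed initial states.

\begin{corollary}\label{cor:poly}
Assume (A1) and (A2), and let $p>0$. Then $\TV{\K^n(x,\cdot)-\mu}=O(n^{-p})$ for almost every $x$ if and only if
\begin{itemize}
\item[(a)] $\TV{\D_0^n(z,\cdot)-\mu_0}=O(n^{-p})$ for almost every $z$, and
\item[(b)] $\mu(a<s)=O(s^p)$ as $s\to0$.
\end{itemize}
If (a) holds and $\tau(T)=O(T^{-q})$ with $0<q\ne p$, then $\TV{\K^n(x,\cdot)-\mu}=O(n^{-\min\{p,q\}})$ for every $x$ with $a(x)>0$.
\end{corollary}

\begin{proof}
For $P$ of Metropolis type, Bernoulli's inequality and $1-a_P\le e^{-a_P}$ give
\begin{equation}\label{eq:quant}
\pi(a_P\le s)\le2h_P\big(\lfloor1/(2s)\rfloor\big),\qquad h_P(n)\le\int_0^\infty e^{-t}\,\pi(a_P<t/n)\,dt .
\end{equation}
So (b) is equivalent to $h(n)=O(n^{-p})$. The equivalence now follows from Theorem~\ref{thm:rate}(ii) and (iii), with Lemma~\ref{lem:point} applied to $\K$ and $\D_0$.

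Under (a), Lemmas~\ref{lem:point} and~\ref{lem:basic}(i) and~\eqref{eq:quant} give $\mu_0(a_0<s)=O(s^p)$. By the lower bound on $a$ in Lemma~\ref{lem:dir}, there is a constant $c$ such that
\[
\mu(a<s)\le c\int\min\{1,(s/a_0)^q\}\,d\mu_0=O(s^{\min\{p,q\}}).
\]
Apply Theorem~\ref{thm:rate}(ii) and (iv).
\end{proof}

\subsection{The leading term when rejections dominate}\label{sec:lead}

\begin{theorem}\label{thm:leading}
Assume (A2), and that $\tau(T)\to0$ as $T\to\infty$. Suppose that $h(n)\to0$, that $0<h(n)\le c\,h(2n)$ for some $c$ and all $n$, and that $d_0(n)=o(h(n))$. Then, for $\mu$-almost every $x$,
\begin{equation}\label{eq:expansion}
\TV{\K^n(x,\cdot)-\big(1+h(n)-(1-a)^n\big)\mu}=o(h(n)),
\end{equation}
and
\[
\lim_{n\to\infty}\frac{\TV{\K^n(x,\cdot)-\mu}}{h(n)}=1 .
\]
\end{theorem}

Expansion~\eqref{eq:expansion} says where the error lies. To first order, the mass missing at a state is the fraction of its equilibrium mass that would not have moved in $n$ steps. This mass is redistributed according to $\mu$. Neither effect depends on the initial state.

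\begin{proof}
Assumption (A1) follows from $\tau(T)\to0$. The doubling condition makes $h$ regular and bounded below by a negative power of $n$. It also gives $h(\lfloor\delta n\rfloor)=O(h(n))$ for each fixed $\delta>0$. Thus $\Delta=O(h)$, and Theorem~\ref{thm:rate}(ii) gives $v_\K(n)=O(h(n))$.

For $0\le f\le1$, put $f_n=\K^nf-\mu(f)$, and let $g_n$ be the average~\eqref{eq:g} of $f_n$. All estimates below are uniform in $f$.

\emph{Step 1: preliminary bounds.} By the spectral theorem, $\E(f_j)$ is non-increasing in $j$, and $\ell\E(f_j)\le\norm{f_j}^2-\norm{f_{j+1}}^2$. Summing over $\lfloor n/2\rfloor\le j<n$ gives $\E(f_n)=O(h(n)/n)$. Fix $R\ge1$ and put $B=\{a\le R/n\}$. By~\eqref{eq:quant} and~\eqref{eq:split}, for large $n$,
\begin{equation}\label{eq:B}
\mu(B)\le c_R\,h(n),\qquad\int_{B^c}(f_n-g_n\circ\xi)^2\,d\mu\le\frac{c_1}{R}\,h(n),
\end{equation}
where $c_1$ does not depend on $R$.

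\emph{Step 2: $\norm{g_n}^2=o(h(n))$.} Apply Lemma~\ref{lem:basic}(iv) to $\D_0$ at time $j=\lceil\delta n\rceil$. With~\eqref{eq:split}, it gives
\[
\Var_{\mu_0}g_n\le e\max\{d_0(j),2^{-j}\}+4j\theta^{-2}\E(f_n).
\]
The first term is $o(h(n))$. The second is at most a constant times $\delta h(n)$ for large $n$, and $\delta$ is arbitrary. Next, $\mu(f_n)=0$, so~\eqref{eq:B} gives
\[
|\mu_0(g_n)|\le c_Rh(n)+\big(c_1h(n)/R\big)^{1/2}.
\]
Since $h(n)\to0$ and $R$ is arbitrary, $\mu_0(g_n)^2=o(h(n))$.

\emph{Step 3: $\norm{f_n-(1-a)^nf_0}^2=o(h(n))$.} On $B^c$ we bound the two functions separately. By~\eqref{eq:B} and Step~2,
\[
\int_{B^c}f_n^2\,d\mu\le\big(2c_1/R+o(1)\big)h(n),\qquad\int_{B^c}(1-a)^{2n}\,d\mu\le e^{-R}h(n).
\]
On $B$ we use the identity
\[
f_n-(1-a)^nf_0=\sum_{m=0}^{n-1}(1-a)^{n-1-m}Qf_m .
\]
Its left-hand side is bounded by $2$ in absolute value. So the integral of its square over $B$ is at most $2\sum_{m<n}\int_BQ|f_m|\,d\mu$. Fix $\delta\in(0,1)$. The terms with $m<\delta n$ sum to at most $(\delta+1/n)Rc_Rh(n)$.

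For $\delta n\le m<n$, fix $T\ge1$ and split $B$ into $B'=B\cap\{u\le T\}$ and $B''=B\cap\{u>T\}$. On $B'$, Lemma~\ref{lem:dir} gives $a_0(z)\le RT/(\theta n)$. By~\eqref{eq:quant} and Lemma~\ref{lem:basic}(i),
\[
\mu(B')\le8d_0\big(\lfloor\theta n/(2RT)\rfloor\big)=o(h(n)).
\]
So $B'$ contributes $o(h(n)/n)$ to each term. For $x\in B''$, write $|f_m(x')|\le|g_m(z)|+|f_m(x')-g_m(z)|$. The Cauchy--Schwarz inequality and~\eqref{eq:tail} give
\[
\int_{B''}Q|f_m|\,d\mu\le\frac Rn\,\mu(B)^{1/2}\norm{g_m}+\Big(\frac Rn\,\mu(B)\Big)^{1/2}\Big(\frac{2\tau(T)}\theta\,\E(f_m)\Big)^{1/2}.
\]
By Steps~1 and~2, this is at most $\big(o(1)+c_{R,\delta}\tau(T)^{1/2}\big)h(n)/n$, uniformly in $m$. Altogether,
\[
\limsup_{n\to\infty}\,\sup_f\frac{\norm{f_n-(1-a)^nf_0}^2}{h(n)}\le\frac{4c_1}R+2e^{-R}+2\delta Rc_R+2c_{R,\delta}\tau(T)^{1/2}.
\]
Let $T\to\infty$, then $\delta\to0$, then $R\to\infty$.

\emph{Step 4: a fixed initial state.} Since $h(n)\to0$, we have $a>0$ almost everywhere. The differences $h(n)-h(n+1)=\int a(1-a)^nd\mu$ are non-increasing, and hence $O(h(n)/n)$. By reversibility they equal $\int Q[(1-a)^n]\,d\mu$. Therefore
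\[
\sum_{j\ge0}\frac{Q[(1-a)^{2^j}](x)}{h(2^j)}
\]
is integrable, and so finite almost everywhere. Fix an $x$ with $a(x)>0$ at which it is finite. Let $\rho=Q(x,\cdot)/a(x)$, whose density $\varphi$ with respect to $\mu$ is bounded by~\eqref{eq:dens}. Monotonicity and doubling give $\int(1-a)^n\varphi\,d\mu=o(h(n))$.

Write $n=n_1+n_2$ with $n_1=\lfloor n/2\rfloor$. Apply Step~3 to $\varphi/\sup\varphi$ and to $f$, and note that $\norm{(1-a)^{n_i}}^2=O(h(n))$. We obtain
\begin{align*}
\rho\K^nf-\mu(f)&=\ip{\K^{n_1}(\varphi-1)}{\K^{n_2}f_0}=\int(1-a)^n(\varphi-1)f_0\,d\mu+o(h(n))\\
&=\int\big(h(n)-(1-a)^n\big)f\,d\mu+o(h(n)).
\end{align*}
Conditioning on the first accepted move gives
\[
\K^n(x,\cdot)=(1-a(x))^n\delta_x+\sum_{j=1}^na(x)(1-a(x))^{j-1}\rho\K^{n-j}.
\]
The first term and the terms with $j>n/2$ have exponentially small total mass. For $j\le n/2$, replacing $n-j$ by $n$ in the expansion of $\rho\K^{n-j}f$ costs $O(jh(n)/n)+o(h(n))$, uniformly in $j$. Summing against the geometric weights proves~\eqref{eq:expansion}.

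Finally, the distance between $(1+h(n)-(1-a)^n)\mu$ and $\mu$ is
\[
\int\big((1-a)^n-h(n)\big)_+\,d\mu=h(n)\Big(1-\int\min\Big\{1,\frac{(1-a)^n}{h(n)}\Big\}d\mu\Big).
\]
The last integral tends to zero by dominated convergence.
\end{proof}

\begin{remark}
Apart from Lemma~\ref{lem:left} and part (v) of Theorem~\ref{thm:rate}, the proofs use only reversibility, the form~\eqref{eq:Q} and the bound~\eqref{eq:dens}. Theorem~\ref{thm:rate}(i)--(iv), Corollary~\ref{cor:poly} and Theorem~\ref{thm:leading} therefore also hold for pseudo-marginal algorithms with a bounded proposal density, if the spectral bound in (A2) is assumed for $\K$ and $\D_0$ directly.
\end{remark}

\subsection{Rate of convergence in case of exact reconstruction}\label{sec:exact}

In the setting of~\eqref{eq:VS}, neither compactness nor the remainder term is needed.

\begin{proposition}
If $u\equiv1$, then $\TV{\K^n(x,\cdot)-\mu}=\TV{\D_0^n(z,\cdot)-\mu_0}$ for all $x$ and $n$. If also $\bar\mu_0=\mu_0$, then $\D_0=\D$.
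\end{proposition}

\begin{proof}
We use the description of $\K^n$ in~\cite[Appendix~A]{VS1}. The reaction coordinate is a Markov chain with kernel $\D_0$. Given its path, and once a move has been accepted, the microscopic state has law $\nu(\cdot|z')$, where $z'$ is the current reaction coordinate value. Hence, for some function $F_n\ge0$,
\[
\D_0^n(z,\cdot)=(1-a_0(z))^n\delta_z+F_n\mu_0,\qquad\K^n(x,\cdot)=(1-a_0(z))^n\delta_x+(F_n\circ\xi)\mu .
\]
Both $\mu$ and $\mu_0$ are atomless, so both distances equal $\int(1-F_n)_+\,d\mu_0$.
\end{proof}

\section{Illustrations}\label{sec:ill}

In all three examples $\bar\mu_0=\mu_0$, so that $\D_0=\D$. In the last two, $X=H\times[0,1]$, $\xi$ is the first coordinate, and $\bar\nu$ is uniform. There $H$ is a union of cells $[k,k+1)$, and $q_0(z'|z)=P(\lfloor z\rfloor,\lfloor z'\rfloor)$ for a reversible stochastic matrix $P$. The density $\mu_0$ is constant on cells and given by the invariant law of $P$, so every macroscopic proposal is accepted.

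\subsection{Two stiff bonds}

\paragraph{Model problem.} We use a Gaussian version of the three-atom molecule of~\cite{VS1}. The state is $x=(z,y)\in H\times\mathbb R^2$, the potential is $A(z)+|y|^2/(2\varepsilon)$, and the inverse temperature is $\beta$. We reconstruct $y$ from a centred Gaussian whose variance is $\sigma^2$ times the correct one. We assume that $\D$ is geometrically ergodic, so that (A2) holds and $\essinf a_0>0$.

\paragraph{Results.} The variable $t=\beta|y|^2/(2\varepsilon)$ is standard exponential under $\nu$, and $u=\sigma^2\exp((\sigma^{-2}-1)t)$. Moreover,
\[
a(x)=a_0(z)\,\alpha(u(x)),\qquad\alpha(s)=\int\min\{1,u/s\}\,d\bar\nu .
\]
If $\sigma\ge1$, then $u\le\sigma^2$ and $a\ge a_0/\sigma^2$. Theorem~\ref{thm:rate} then gives a geometric rate that does not depend on $\varepsilon$.

If $\sigma<1$, then $\tau(T)=(\sigma^2/T)^q$ for $T\ge\sigma^2$, with $q=\sigma^2/(1-\sigma^2)$. Since $s\alpha(s)\to1$ as $s\to\infty$, we have $\mu(a<s)\sim(\sigma^2s)^q\int a_0^{-q}d\mu_0$ as $s\to0$. Inserting this in $h(n)=n\int_0^1(1-s)^{n-1}\mu(a<s)\,ds$ and applying Theorem~\ref{thm:leading}, we find
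\[
\TV{\K^n(x,\cdot)-\mu}\sim\Gamma(1+q)\Big(\frac{\sigma^2}n\Big)^q\int\frac{\mu_0(z)}{(1-C(z))^q}\,dz
\]
for almost every $x$. Thus doubling the variance, as in the experiments of~\cite{VS1}, preserves geometric convergence. Halving it leaves an error of exact order $1/n$.

\subsection{Impact of the overlap}

\paragraph{Model problem.} Fix $t\in(0,1/2]$ and put $T=t^{-2}$. Take two cells, with $P(0,1)=P(1,0)=1/(2T)$, so that $\ell=1$. On every level set, let $u$ take the values $1$, $T$ and $0$ with $\bar\nu$-probabilities $t$, $(1-t)/T$ and the remainder.

\paragraph{Results.} We have $\theta=t+(1-t)/T\in[t,2t]$ and $a\ge1/T$. The second eigenvalue of $P$ is $1-1/T$, so $\Delta(n)\le(1-1/T)^n$. In equilibrium, a reconstructed state is accepted with probability
\[
\iint\min\{u,u'\}\,d\bar\nu\,d\bar\nu\le\theta^2+1/T\le2\theta^2 .
\]
Start from $\mu$ conditioned on the first cell. The chain leaves that cell within $n$ steps with probability at most $n\theta^2/T$. Hence $d_\K(n)\ge1/2-n\theta^2/T$. For $n=\lceil8T\rceil$ we have $8\Delta(n)^{1/2}<1/4$. So Theorem~\ref{thm:rate}(i) with $k=1$ forces $N\ge1/(36\theta^2)$. The order $\theta^{-2}$ of $N$ is therefore optimal.

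\subsection{Impact of the initial state}\label{sec:counter}

Theorem~\ref{thm:rate} compares distances from initial laws with bounded density, and its bound from a fixed state has a prefactor that depends on that state. We show that the state-by-state comparison~\eqref{eq:VS} can fail. The mechanism is the sensitivity of mixing to bounded changes of conductances, which is known from~\cite{DP}.

\paragraph{Model problem.} Fix $\delta\in(0,1)$. Put $p=\delta/16$ and $\zeta=p/(1/2-p)\le1/7$, and let $J=\bigcup_{j\ge1}\{4^j-j,\dots,4^j+j\}$. On the non-negative integers, define
\[
P(k,k+1)=p,\quad P(k+1,k)=\tfrac12-p\quad(k\ge0),\qquad P(k,0)=\tfrac12,\quad P(0,k)=\tfrac12\zeta^k\quad(k\in J),
\]
and put the remaining mass on the diagonal. This matrix is irreducible and aperiodic, and it is reversible for weights proportional to $\zeta^k$. The function $W(k)=2^k$ satisfies $PW(k)\le\frac{27}{32}W(k)$ for $k\ge1$, and $PW(0)<\infty$. By the drift criterion~\cite[Theorem~15.0.1]{MT}, the chain converges geometrically from every state.

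Let $u=1$ outside cell $0$. In cell $0$, let $u=1\pm\delta$ with equal $\bar\nu$-probabilities. Then $|w-1|\le\delta$, and (A1) and (A2) hold.

\paragraph{Results.} Start at any $x_j$ in cell $4^j$, and put $n_j=4^{j-1}$. Under $\D$, the chain reaches cell $0$ within $j$ steps with probability $1-2^{-j}$. So, for every fixed $c>0$,
\[
\TV{\D^{\lceil cn_j\rceil}(\xi(x_j),\cdot)-\mu_0}=O(2^{-j}).
\]
Under $\K$, a proposal from $J$ to cell $0$ is accepted with probability $1-\delta/2$. An accepted move from $J$ therefore goes one cell down with probability
\[
\kappa_1=\frac{1/2-\delta/16}{1-\delta/4}>\frac12 .
\]
With probability $\kappa_1^{j+1}$, the first $j+1$ accepted moves all go down and the chain leaves its block of $J$. It then returns to this block before reaching a lower block with probability at most $\zeta$, by the gambler's ruin formula. It cannot reach a lower block in $n_j$ steps. Hence, at time $n_j$, it lies in a cell $k\ge3n_j$ with probability at least $(1-\zeta)\kappa_1^{j+1}$. These cells have measure $\zeta^{3n_j}$, so
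\[
\TV{\K^{n_j}(x_j,\cdot)-\mu}\ge(1-\zeta)\kappa_1^{j+1}-\zeta^{3n_j}.
\]
Consequently, there are no positive constants $c,c',\eta$ and $\kappa<1$ such that
\[
\TV{\K^n(x,\cdot)-\mu}\le c'\,\TV{\D^{\lceil cn\rceil}(\xi(x),\cdot)-\mu_0}+\eta\kappa^n
\]
for all $x$ and $n$, however small $\delta$ is.

\section{Conclusion and outlook}\label{sec:concl}

We answered the question raised in~\cite{VS1}. With exact reconstruction, mM-MCMC and its macroscopic sampler are at the same distance from equilibrium, whether or not $H$ is compact. With inexact reconstruction, the state-by-state inequality can fail. Under (A1) and (A2) it is replaced by a two-sided comparison, in which the macroscopic chain and the rejections contribute separately and the slower one sets the rate.

Three questions remain open. We do not know whether the doubly logarithmic factor for irregular rates is necessary. Without uniform overlap, our characterisation covers geometric rates only. Finally, Theorem~\ref{thm:leading} requires $h$ to be doubling, and the leading term for faster subgeometric decay is not known to us.

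\begin{thebibliography}{99}
\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} 50, 2022. Numbering as in arXiv:2112.05605.
\bibitem{ALPW2} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Weak Poincar\'e inequalities for Markov chains: theory and applications. arXiv:2312.11689.
\bibitem{AR} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 2009.
\bibitem{AV} C. Andrieu and M. Vihola. Convergence properties of pseudo-marginal Markov chain Monte Carlo algorithms. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{CF} J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. \emph{J. Comput. Graph. Statist.} 14, 2005.
\bibitem{Cou} T. Coulhon. Ultracontractivity and Nash type inequalities. \emph{J. Funct. Anal.} 141, 1996.
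\bibitem{DJKW} G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.
\bibitem{DL} G. Deligiannidis and A. Lee. Which ergodic averages have finite asymptotic variance? \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{DP} J. Ding and Y. Peres. Sensitivity of mixing times. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{KKPV} E. Kalligiannaki, M. A. Katsoulakis, P. Plech\'a\v{c} and D. G. Vlachos. Multilevel coarse graining and nano-pattern discovery in many particle stochastic systems. \emph{J. Comput. Phys.} 231, 2012.
\bibitem{KR} M. Kim and V. Rao. Spectral gap inheritance for Metropolis--Hastings with reversible proposals. arXiv:2611.02381.
\bibitem{Koz} G. Kozma. On the precision of the spectral profile. \emph{ALEA} 3, 2007.
\bibitem{MR} N. Madras and D. Randall. Markov chain decomposition for convergence rate analysis. \emph{Ann. Appl. Probab.} 12, 2002.
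\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{Qin} Q. Qin. On spectral gap decomposition for Markov chains. arXiv:2504.01247.
\bibitem{RR} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 1997.
\bibitem{RT} G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 1996.
\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.
\bibitem{RU} D. Rudolf and M. Ullrich. Positivity of hit-and-run and related algorithms. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{Sh} C. Sherlock. Variance bounds and robust tuning for pseudo-marginal Metropolis--Hastings algorithms. arXiv:2411.10785.
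\bibitem{VS1} H. Vandecasteele and G. Samaey. A micro-macro Markov chain Monte Carlo method for molecular dynamics using reaction coordinate proposals I: direct reconstruction. arXiv:2002.09324.
\bibitem{VS2} H. Vandecasteele and G. Samaey. A micro-macro Markov chain Monte Carlo method for molecular dynamics using reaction coordinate proposals II: indirect reconstruction. arXiv:2003.11962.
\end{thebibliography}

\appendix

\section{Decay estimates for reversible kernels}\label{app}

Here $P$ is a kernel of Metropolis type with invariant law $\pi$. The arguments are largely standard; compare~\cite{RR,RW,ALPW,ALPW2}. We prove the precise forms used above.

\begin{lemma}\label{lem:basic}
Let $n\ge1$.
\begin{itemize}
\item[(i)] $v_P(n)\le d_P(2n)\le2v_P(n)$, and $h_P(n)\le4d_P(n)$.
\item[(ii)] If $a_P(x)>0$ and $j\ge0$, then
\[
\TV{P^{j+n}(x,\cdot)-\pi}\le\frac{m_P(x)}{a_P(x)}\,d_P(j)+(1-a_P(x))^n .
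\]
\item[(iii)] $\Gap(P)\le\essinf a_P$, and $P$ is geometrically ergodic if and only if $\Gap(P)>0$.
\item[(iv)] If $0\le f\le1$, $V=\Var_\pi f$ and $\epsilon\ge\max\{d_P(n),2^{-n}\}$, then
\[
\E_P(f)\ge\frac V{4n}\log\frac V\epsilon .
\]
If $|\varphi|\le1$, $W=\norm\varphi^2$ and $\epsilon\ge\max\{h_P(n),2^{-n}\}$, then
\[
\int a_P\varphi^2\,d\pi\ge\frac W{4n}\log\frac W\epsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Writing $\rho=(1+\varphi)\pi$ gives
\[
d_P(n)=\sup\{\ip{\varphi}{P^nf}:|\varphi|\le1,\ \pi(\varphi)=0,\ 0\le f\le1\}.
\]
The choice $\varphi=f-\pi(f)$ gives $v_P(n)\le d_P(2n)$. The Cauchy--Schwarz inequality, applied to $\ip{P^n\varphi}{P^n(f-\pi(f))}$, gives $d_P(2n)\le2v_P(n)$.

Next, partition the space into sets $B_1,\dots,B_m$ of measure $1/m$. Let $f=\sum_i\chi_i\one_{B_i}$, where the $\chi_i$ are independent and uniform on $\{0,1\}$. The expectation of $\ip{f-\pi(f)}{P^nf}$ is
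\[
\frac14\Big(\sum_i\ip{\one_{B_i}}{P^n\one_{B_i}}-\frac1m\Big)\ge\frac14\Big(h_P(n)-\frac1m\Big).
\]
Let $m\to\infty$.

(ii) The law $\rho$ after the first accepted move satisfies $\rho\le M\pi$, where $M=m_P(x)/a_P(x)\ge1$. The probability measure $\pi+(\rho-\pi)/M$ is at most $2\pi$, so $\TV{\rho P^i-\pi}\le Md_P(j)$ for all $i\ge j$. The first accepted move occurs within $n$ steps with probability $1-(1-a_P(x))^n$.

(iii) If $B\subset\{a_P<s\}$ and $\pi(B)>0$, then $\E_P(\one_B)/\Var_\pi\one_B\le s/(1-\pi(B))$. Since $\pi$ is atomless, we may let $\pi(B)\to0$, which gives the inequality. If $\Gap(P)>0$, then $d_P(j)\le(1-\Gap(P))^j$, and (ii) gives geometric ergodicity.

Conversely, let $P$ be geometrically ergodic, and let $f$ be bounded and supported in a set $\{\eta\le T\}$. Then $\ip{f-\pi(f)}{P^nf}=O(\kappa^n)$, so the spectral measure of $f-\pi(f)$ is carried by $[-\kappa,\kappa]$. Such functions are dense among those of mean zero, and hence $\Gap(P)\ge1-\kappa$.

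(iv) We may assume $V>\epsilon$. Jensen's inequality for the spectral measure gives
\[
V\big(1-\E_P(f)/V\big)^{2n}\le\ip{f-\pi(f)}{P^{2n}f}\le d_P(2n)\le\epsilon .
\]
Hence $\E_P(f)/V\ge1-e^{-y}$, where $y=\log(V/\epsilon)/(2n)\in[0,1]$. On this interval $1-e^{-y}\ge y/2$. The second claim follows in the same way from
\[
W\Big(1-W^{-1}\int a_P\varphi^2\,d\pi\Big)^{2n}\le\int(1-a_P)^{2n}\varphi^2\,d\pi\le\epsilon .\qedhere
\]
\end{proof}

In the last two lemmas, the spectrum of $P$ lies in $[-1+\ell,1]$ with $0<\ell\le1$. Then $I-P^2\ge\ell(I-P)$, so the variances $V_j=\Var_\pi(P^jf)$ satisfy
\begin{equation}\label{eq:step}
V_{j+1}\le V_j-\ell\,\E_P(P^jf).
\end{equation}

\begin{lemma}\label{lem:halve}
Let $c\in(0,1]$, $\epsilon>0$ and $n\ge1$. Suppose that $\E_P(f)\ge(c/n)V\log(V/\epsilon)$ for all $0\le f\le1$, where $V=\Var_\pi f$. Then, for all integers $L\ge1/(\ell c)$ and $m\ge0$,
\[
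\log_+\frac{v_P(m+Ln)}\epsilon\le\frac12\log_+\frac{v_P(m)}\epsilon .
\]
\end{lemma}

\begin{proof}
Fix $0\le f\le1$ and put $y_j=\log_+(V_j/\epsilon)$. If $y_j>0$, then~\eqref{eq:step} gives $V_{j+1}\le V_j\exp(-\ell cy_j/n)$. If $y_j=0$, then $y_{j+1}=0$. In both cases $y_{j+1}\le(1-\ell c/n)y_j$. Hence $y_{m+Ln}\le y_m/e$. Take the supremum over $f$.
\end{proof}

\begin{lemma}\label{lem:point}
Let $p>0$. Then $d_P(n)=O(n^{-p})$ if and only if $\TV{P^n(x,\cdot)-\pi}=O(n^{-p})$ for $\pi$-almost every $x$.
\end{lemma}

\begin{proof}
If $d_P(n)=O(n^{-p})$, then $h_P(n)\to0$. So $a_P>0$ almost everywhere, and Lemma~\ref{lem:basic}(ii) applies.

For the converse, choose $c\ge1$ and a set $F$ with $\pi(F)\ge3/4$ such that $\TV{P^n(x,\cdot)-\pi}\le cn^{-p}$ for all $x\in F$ and $n\ge1$. Let $0\le f\le1$ have variance $V>0$ and a median $f_*$. Let $\varphi$ be either of $(f-f_*)_\pm$, and put $Z=F\cap\{\varphi=0\}$, so that $\pi(Z)\ge1/4$. Then
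\[
\pi(Z)\big(\pi(\varphi^2)-cn^{-p}\big)\le\int_ZP^n(\varphi^2)\,d\pi\le\iint\pi(dx)P^n(x,dy)\big(\varphi(x)-\varphi(y)\big)^2\le2n\,\E_P(\varphi).
\]
The last step uses $1-s^n\le n(1-s)$ on $[-1,1]$. The Dirichlet forms of the two functions $\varphi$ sum to at most $\E_P(f)$. Hence
\[
V\le8n\,\E_P(f)+2cn^{-p}.
\]
The choice $n=\lceil(4c/V)^{1/p}\rceil$ gives $\E_P(f)\ge c'V^{1+1/p}$, with $c'>0$ independent of $f$. By~\eqref{eq:step}, $V_j^{-1/p}$ increases by at least $\ell c'/p$ at each step. Thus $v_P(n)=O(n^{-p})$, and Lemma~\ref{lem:basic}(i) completes the proof.
\end{proof}

\end{document}
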